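# OrbitAlign: Joint Alignment of Unpaired Datasets with Near-Optimal Expected Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral node features are determined only up to an orthogonal transformation, so a model shared by $M$ datasets must choose one transformation per dataset. We ask how much worse this joint choice must be than aligning each pair separately. We prove that any $M$ unpaired finite datasets admit a random orthogonal alignment under which **every pair** has expected discrepancy at most $O(\sqrt{\log M\log\log M})$ times its own optimum. The discrepancy may be either the 2-Wasserstein distance or the Gaussian maximum mean discrepancy. The bound does not involve the feature dimension, the dataset sizes, or any eigengap. It improves on the $O(\log M)$ bound given by tree embeddings, and a factor $\Omega(\sqrt{\log M})$ is necessary when the dimension is unrestricted. For moments of any fixed order $0<q<1$, the optimal factor is $\Theta_q(\sqrt{\log M})$. The upper bounds come from a theorem on orbits of an arbitrary group of linear isometries of a Hilbert space, which also covers cycle-consistent multi-graph matching. These are existence results, and we do not give a polynomial-time algorithm.

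## 1 Introduction

Graph datasets from chemistry, biology and social networks have different node attributes and no nodes in common. Before one network can be trained on all of them, their features must be placed in common coordinates. GraphVec [Feng and Fan, 2026] does this by computing kernel spectral features in each dataset and choosing one orthogonal matrix per dataset to bring the mean vectors together. Its authors explain that they would like the feature distributions to agree, and they use similar means as the weaker requirement.

This raises a basic question. *Can one transformation per dataset make every pair of feature distributions nearly as close as that pair could be made on its own?*

The available methods leave three gaps. First, means do not control distributions. Suppose a dataset is changed by a reflection that fixes its mean. Leaving both copies untouched is optimal for mean alignment, although undoing the reflection makes them identical. Second, aligning everything to one reference can separate two datasets that are much closer to each other than to the reference. Third, aligning along the edges of a random tree does protect every pair in expectation, but loses a factor $O(\log M)$. Approximation by tree metrics cannot give a smaller order, even for a grid in the plane.

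We determine the unavoidable loss up to a factor $O(\sqrt{\log\log M})$. The contributions are the following.

- We construct a random alignment of any $M$ closed orbits of any group of linear isometries of a Hilbert space, with expected distortion $O(\sqrt{\log M\log\log M})$.
- We deduce this bound for orthogonal alignment of unpaired finite datasets, under the 2-Wasserstein distance $W_2$ or the Gaussian maximum mean discrepancy (MMD), and for matching equal-size graphs in Frobenius norm.
- We prove an $\Omega(\sqrt{\log M})$ lower bound for both discrepancies, in dimension $O(M)$. For fixed moments of order below one, the bounds match.

## 2 Related Work

**Alignment and canonicalization.** Generalized Procrustes analysis [Gower, 1975; Achara et al., 2026] minimizes an aggregate error for paired data. Wasserstein Procrustes [Grave et al., 2019] aligns two unpaired datasets. Dym et al. [2024] show that continuous choices of orbit representatives need not exist. Mixon et al. [2026] study collections that can be aligned with no loss, and note that three orbits can already fail to have this property.

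**Trees and simultaneous couplings.** Every $M$-point metric is approximated by random dominating trees with expected distortion $O(\log M)$ [Bartal, 1996; Fakcharoenphol et al., 2004], and grids require this order [Alon et al., 1995]. This gives the best earlier bound we know for our problem. Angel and Spinka [2019] and Li and Anantharam [2019] study one coupling that is nearly optimal for every pair of measures. The latter obtain a factor $O(\log M)$ for metric costs.

**Random partitions.** At a single scale, square-root improvements are known for Euclidean space [Charikar et al., 1998] and for $L_p$ with $p>2$ [Naor and Ren, 2025]. Single-scale bounds sum geometrically for powers $q<1$ of the distance [Aliaga and Medina, 2026], and we sum in the same way for such $q$. The main difficulty is $q=1$.

**Borrowed tools.** We use regularization in the style of Moreau [1965] and Lasry and Lions [1986], the correlated sampling of Kleinberg and Tardos [2002], and exponential shifts as in Miller et al. [2013]. Telescoping a logarithmic count across scales follows Fakcharoenphol et al. The lower bound uses a quotient of the cube by a code, in the spirit of Khot and Naor [2006].

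## 3 Methodology

### 3.1 Joint Alignment: Problem Setup

Let $\Gamma$ be a group of linear isometries of a real Hilbert space $\mathcal H$, and let $x_1,\dots,x_M\in\mathcal H$. The best pairwise distances are

$$\rho_{ij}=\inf_{g\in\Gamma}\|x_i-gx_j\|.$$

A *random alignment* is a random tuple $(g_1,\dots,g_M)\in\Gamma^M$. Its *$q$-distortion* is the least $D$ such that

$$\big(\mathbb E\|g_ix_i-g_jx_j\|^q\big)^{1/q}\le D\rho_{ij}\qquad\text{for all }i,j.$$

The case $q=1$ is the *expected distortion*. For measures $\mu_i$ aligned by orthogonal matrices $R_i$, we use the same definition with $\operatorname{dist}(R_i\mu_i,R_j\mu_j)$ and $\rho_{ij}=\min_R\operatorname{dist}(\mu_i,R\mu_j)$.

There are two obstacles.

- **The orbit space can be far from Euclidean.** Wasserstein spaces contain the square root of every finite metric with distortion arbitrarily close to one [Andoni et al., 2015]. Euclidean partitions therefore do not apply directly.
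- **Losses accumulate over scales.** A hierarchical partition can separate a pair at about $\log M$ scales. Even a constant loss at each scale is too much.

Points in the same orbit can be given the same representative, so the construction assumes $\rho_{ij}>0$ for $i\ne j$. Fix a sufficiently large absolute constant $L_0$ and put

$$L=L_0+\ln M,\qquad B=L^{40},\qquad K=L^{70},\qquad s_k=2^k.$$

The symbol $\lesssim$ hides absolute constants.

### 3.2 Reference Costs with Flat Directions

Let $\mathcal F$ be the set of $\Gamma$-invariant differentiable functions $\Phi:\mathcal H\to\mathbb R$ with 1-Lipschitz gradient. Define

$$T_\kappa(z)=\{\nabla\Phi(z):\Phi\in\mathcal F,\ \|\nabla\Phi(z)\|\le\kappa\}.$$

This set is convex and symmetric, and $T_\kappa(gz)=gT_\kappa(z)$. We call its elements *flat directions*. Small multiples of them create almost no ambiguity in the choice of representative (Lemma A.1), so we let clusters be long in these directions.

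A *decomposition* of $u\in\mathcal H$ with reference $j$ at scale $s$ is an expression

$$u=z+tv+y,\qquad z\in\Gamma x_j,\quad t\ge0,\quad v\in T_{Ks}(z). \tag{1}$$

It has base point $z$, residual $y$, and cost $\|y\|^2/(2s^2)+Bt$. Let $f_j^s(u)$ be the infimum of these costs.

For each $i,j\in[M]$ and $k\in\mathbb Z$, fix a decomposition of $x_i$ with reference $j$ at scale $s_k$ whose cost is at most $f_j^{s_k}(x_i)+1$. With $y$ its residual, put $r_{ijk}=1+\|y\|/s_k$.

### 3.3 Proximal Softmax Assignment

For $\theta\in\mathbb R^M$, define

$$S_\theta^s(u)=\ln\sum_j e^{\theta_j-f_j^s(u)},\qquad
\Psi_\theta^s(x)=\min_u\Big\{S_\theta^s(u)+\frac{\|u-x\|^2}{s^2}\Big\}. \tag{2}$$

The minimizer $u$ is unique (Lemma A.2). Set

$$p^s_{\theta,j}(x)=e^{\theta_j-f_j^s(u)-S_\theta^s(u)},\qquad
a_\theta^s(x)=\frac{x-u}{s},\qquad
\bar p^s(x)=\mathbb E_\theta\,p_\theta^s(x),$$

where the $\theta_j$ are independent exponential variables with mean 2. The probability vectors $p^s_\theta(x)$ and $\bar p^s(x)$ depend only on the orbit of $x$.

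Evaluating the softmax at $u$ makes it Lipschitz with a constant independent of $M$. The vectors $a_\theta^s(x_i)$ at distant scales are almost orthogonal. Averaging over $\theta$ makes the assignment nearly insensitive to directions orthogonal to these vectors. Together, these facts limit how much one displacement can cost across all scales.

### 3.4 Hierarchical Alignment

**Algorithm 1 (OrbitAlign).** Choose $k_0,k_1$ with $s_{k_0}\le\min_{i\ne j}\rho_{ij}$ and $s_{k_1}\ge2M^2\max_{i,j}\rho_{ij}$.

1. **Assign references.** Independently at each level $k_0\le k\le k_1$, draw i.i.d. uniform pairs $(j_n,U_n)\in[M]\times[0,1]$. Let $c_k(i)=j_n$ for the first $n$ with $U_n\le\bar p^{s_k}_{j_n}(x_i)$. Redraw the level until both conditions hold:
   - (E1) $f^{s_k}_{c_k(i)}(x_i)\le17L^2$ for every $i$;
   - (E2) $c_k(i)=c_k(i')$ whenever $\rho_{ii'}\le s_k/(2M^2)$.

   Write $r_k(i)=r_{i,c_k(i),k}$.
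2. **Form clusters.** Two indices share a level-$k$ cluster if they have the same reference at every level $l\ge k$. By (E2), level $k_1$ has one cluster.
3. **Align within clusters.** Apply a group element to the fixed decomposition of $x_i$ with reference $c_k(i)$ at scale $s_k$, so that its base point becomes $x_{c_k(i)}$. Call the image $\hat x_k(i)\in\Gamma x_i$.
4. **Glue from the top.** Give each level-$k$ cluster $C$ an element $g_C\in\Gamma$, and set $w_k(i)=g_C\hat x_k(i)$ for $i\in C$. The top cluster gets the identity. For any other cluster, take $i^*\in C$ minimizing $r_k+r_{k+1}$, and choose $g_C$ so that $w_k(i^*)=w_{k+1}(i^*)$.
5. **Output** $g_i$ with $g_ix_i=w_{k_0}(i)$.

### 3.5 Distortion Analysis of OrbitAlign

**Theorem 3.1.** *Let $\Gamma$ be any group of linear isometries of a real Hilbert space, and let $x_1,\dots,x_M$ be points in that space, $M\ge3$. Assume that $\rho_{ij}=0$ only for points in the same orbit, as is automatic for closed orbits. There is a finitely supported random alignment with expected distortion at most*

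$$D_M=C\sqrt{\ln M\,\ln\ln M},$$

*where $C$ is an absolute constant. For each $0<q<1$, the same alignment has $q$-distortion at most $C_q\sqrt{\ln M}$, where $C_q$ depends only on $q$.*

**Corollary 3.2.** *Let $\mu_1,\dots,\mu_M$, $M\ge3$, be empirical measures of finite datasets in $\mathbb R^d$, of arbitrary sizes. Let $\Gamma_0$ be a closed subgroup of $O(d)$. Fix $\operatorname{dist}$ to be either $W_2$ or the MMD with kernel $\exp(-\gamma\|z-z'\|^2)$, $\gamma>0$. There are random $R_1,\dots,R_M\in\Gamma_0$ such that*

$$\mathbb E\operatorname{dist}(R_i\mu_i,R_j\mu_j)\le D_M\min_{R\in\Gamma_0}\operatorname{dist}(\mu_i,R\mu_j)\qquad\text{for all }i,j.$$

*The bounds for $0<q<1$ hold as well.*

The proofs are in Appendices A and B. We note four consequences.

- **Multi-scale features.** The choice $\Gamma_0=O(\bar d)^Q$ aligns $Q$ blocks of $\bar d$ spectral features, as used in GraphVec. The bound does not depend on $Q$ or $\bar d$.
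- **Unseen datasets.** Keep the sources fixed, and optimally align a new dataset $\mu$ to the aligned copy of the source nearest to it in $\rho$. If that source is $\mu_i$, the expected discrepancy to any source $\mu_j$ is at most $\rho(\mu,\mu_i)+D_M\rho_{ij}\le(1+2D_M)\rho(\mu,\mu_j)$.
- **Multi-graph matching.** For attributed graphs on $n$ nodes, let permutations $P$ and orthogonal matrices $R$ act by $(A,Z)\mapsto(PAP^\top,PZR^\top)$, with the Frobenius norm. The matchings $g_i^{-1}g_j$ are exactly cycle-consistent. Each is within a factor $D_M$ of optimal in expectation, for every $n$.
- **Weighted objectives.** For any fixed weights $\omega_{ij}\ge0$, some deterministic alignment satisfies $\sum\omega_{ij}\|g_ix_i-g_jx_j\|\le D_M\sum\omega_{ij}\rho_{ij}$.

## 4 Lower Bounds

**Theorem 4.1.** *Let $M\ge3$.*

*(a) Fix either discrepancy in Corollary 3.2 and $0<q\le1$. There are $M$ finite datasets in dimension $O(M)$ for which every random orthogonal alignment has $q$-distortion at least $c_q\sqrt{\ln M}$, where $c_q>0$ depends only on $q$.*

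*(b) If the Hilbert norm in Theorem 3.1 is replaced by the $\ell_1$ norm, some instances require expected distortion $\Omega(\log M)$.*

*(c) For $\Gamma=\{\pm I\}$ on $\mathbb R^2$, some $M$ points require $q$-distortion at least $M^{1-1/q}/\pi$ for every $q>1$. Deterministic alignments of these points have distortion at least $M/\pi$.*

Thus Theorem 3.1 fails for general norms, for moments above one, and without randomization. The proof is in Appendix C.

## 5 Conclusions

In the worst case, placing $M$ unpaired datasets in common coordinates costs a factor $(\log M)^{1/2+o(1)}$ in expected $W_2$ or Gaussian MMD, relative to pairwise alignment. Three limitations remain. A gap of $\sqrt{\log\log M}$ is open at $q=1$. The construction optimizes over entire orbits and is not an efficient algorithm. The lower-bound datasets are general point clouds, and we do not claim that they arise as kernel spectral features.

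## A Proof for Theorem 3.1

Throughout, put

$$\Omega=[0,L^2]^M,\qquad h_k(i)=\sum_j\bar p_j^{s_k}(x_i)\,r_{ijk}^2\ \ge1.$$

Note that $\Pr(\theta\notin\Omega)\le Me^{-L^2/2}$.

### A.1 Main Proof

**Step 1: Only the residuals matter.** By (E1), each decomposition used by the algorithm has cost at most $18L^2$. Hence the points of a level-$k$ cluster $C$ have a common base point $z_C$, and each satisfies

$$w_k(i)=z_C+tv+y,\quad v\in T_{Ks_k}(z_C),\quad t\le18L^{-38},\quad \|y\|\le s_kr_k(i).$$

Moreover $r_k(i)\le7L$ and $\|w_k(i)-z_C\|\le19L^{32}s_k$.

Suppose $i,i'\in C$. Put $P=w_k(i)$ and choose $g$ with $\|gP-w_k(i')\|\le2\rho_{ii'}$. Then $gP-P$ is a signed sum of this error, two residuals, and two flat terms based at $z_C$. Lemma A.1 applies with $t\ell\lesssim L^{-6}s_k$ and gives

$$\|w_k(i)-w_k(i')\|\lesssim\rho_{ii'}+s_k\big(r_k(i)+r_k(i')\big). \tag{3}$$

Next let $k<k_1$ and $P=w_{k+1}(i)$. The point $w_k(i)$ lies in the orbit of $P$, and

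$$w_k(i)-P=\big[w_k(i)-w_k(i^*)\big]+\big[w_{k+1}(i^*)-w_{k+1}(i)\big].$$

This is a signed sum of four residuals and four flat terms. The base points are those of $C$ and its parent, and both are within $O(L^{32}s_k)$ of $P$. Lemma A.1 and the minimality of $i^*$ give

$$\|w_k(i)-w_{k+1}(i)\|\lesssim s_k\big(r_k(i)+r_{k+1}(i)\big). \tag{4}$$

**Step 2: Reduction to separation events.** Fix $i\ne i'$ and write

$$\rho=\rho_{ii'},\qquad I=\{k:\rho<s_k<2M^2\rho\},\qquad \mathcal E_k=\{c_k(i)\ne c_k(i')\}.$$

Then $|I|\lesssim L$. Let $k^*$ be the lowest level at which $i$ and $i'$ share a cluster. If $s_{k^*}>2\rho$, then $k^*>k_0$ and $\mathcal E_{k^*-1}$ occurs, so $k^*-1\in I$ by (E2).

Apply (3) at level $k^*$ and (4) below it. This gives $\|g_ix_i-g_{i'}x_{i'}\|\lesssim V(i)+V(i')$, where

$$V(i)=Y+\sum_{k\in I}Y_k,\qquad
Y=\rho+\sum_{l:\,s_l\le2\rho}s_lr_l(i),\qquad
Y_k=\mathbf 1_{\mathcal E_k}\sum_{l\le k+1}s_lr_l(i).$$

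The sums run over $l\ge k_0$. By symmetry it suffices to bound $V(i)$.

**Step 3: Summation over scales.** Lemmas A.3(b) and A.4 give $\mathbb Er_l(i)\lesssim\sqrt{h_l(i)}\lesssim\sqrt L$. Thus $\mathbb EY\lesssim\rho\sqrt L$.

Take the numbers $\alpha_k$ from Lemma A.7. Use that lemma for the term $l=k$, together with independence of the levels for $l\ne k$:

$$\mathbb EY_k\lesssim\alpha_kH_k,\qquad H_k=\sum_{n\ge-1}2^{-n}\sqrt{h_{k-n}(i)}.$$

By Cauchy–Schwarz, $H_k^2\lesssim\sum_{n\ge-1}2^{-n}h_{k-n}(i)$. Lemma A.3(b) therefore gives $\sum_{k\in I}H_k^2\lesssim L$. Since $\sum_{k\in I}\alpha_k^2\lesssim\rho^2\ln L$, we conclude that

$$\mathbb EV(i)\lesssim\rho\sqrt{L\ln L}.$$

This proves the first claim.

For $q<1$, use $\mathbb EY_k\lesssim\rho\sqrt L$ and $\Pr(\mathcal E_k)\lesssim\rho/s_k$. Hölder's inequality gives

$$\mathbb EY_k^q\le\Pr(\mathcal E_k)^{1-q}(\mathbb EY_k)^q\lesssim(\rho/s_k)^{1-q}(\rho\sqrt L)^q.$$

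Subadditivity of $t\mapsto t^q$ and a geometric sum prove the second claim. ∎

### A.2 Supporting Lemmas and Their Proofs

The class $\mathcal F$ is preserved by $\Phi\mapsto s^{-2}\Phi(s\,\cdot)$. We may therefore rescale to $s=1$ when working at one scale, and we then omit the superscript.

Each $f_j$ is an infimum of functions $\frac12\|u-b\|^2+c$ with $c\ge0$. Hence $f_j-\frac12\|\cdot\|^2$ is concave and $\sqrt{2f_j}$ is 1-Lipschitz. Also $f_j$ is invariant and $0\le f_j(u)\le\frac12\|u-x_j\|^2$.

We use the Gibbs inequality $\langle p,\zeta\rangle+\operatorname{Ent}(p)\le\ln\sum_je^{\zeta_j}$, where $\operatorname{Ent}$ is Shannon entropy. Equality holds when $p$ is the softmax of $\zeta$.

**Lemma A.1 (Flat moves).** *Let $P\in\mathcal H$ and $g\in\Gamma$. Suppose $b=gP-P$ equals $y+\sum_nt_n\nabla\Phi_n(z_n)$, with $\Phi_n\in\mathcal F$, $\|z_n-P\|\le\ell$ and $\sum_n|t_n|\le t\le1$. Then $\|b\|\le2\|y\|+2t\ell$.*

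*Proof.* Since $\Phi_n(P+b)=\Phi_n(P)$, Taylor's inequality gives $|\langle\nabla\Phi_n(P),b\rangle|\le\|b\|^2/2$. Thus $|\langle\nabla\Phi_n(z_n),b\rangle|\le\|b\|^2/2+\ell\|b\|$. Taking the inner product of the expression for $b$ with $b$ gives

$$\|b\|^2\le\|y\|\|b\|+\tfrac12\|b\|^2+t\ell\|b\|.\qquad∎$$

**Lemma A.2 (Stability).** *Let $s=1$ and fix $\theta$. The minimizer $u$ in (2) exists and is unique. Write $p=p_\theta(x)$ and $p'=p_\theta(x')$.*

*(a) The function $\Psi_\theta/2$ belongs to $\mathcal F$ and has gradient $a_\theta$.*

*(b) The function $W(w)=\|w-x\|^2-\sum_jp_jf_j(w)$ satisfies $W(w)\ge W(u)+\frac12\|w-u\|^2$ for all $w$.*

*(c) The map $\theta\mapsto\Psi_\theta(x)$ is convex and $C^1$, with gradient $p$.*

*(d) We have $\sum_j(p_j-p_j')^2/(p_j+p_j')\le\frac12\|x-x'\|^2$. Consequently, for all numbers $r_j\ge0$,*

$$\|p-p'\|_1\le\|x-x'\|,\qquad
\sum_j(p_j-p'_j)_+r_j\le\|x-x'\|\Big(\sum_jp_jr_j^2\Big)^{1/2}. \tag{5}$$

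*The inequalities (5) also hold for $\bar p$.*

*Proof.* (a) The function $Q=S_\theta+\frac12\|\cdot\|^2$ is a log-sum-exp of continuous convex functions, so it is continuous and convex. In particular, the objective in (2) is 1-strongly convex, and

$$\Psi_\theta(x)=\min_u\big\{Q(u)+\tfrac12\|u-2x\|^2\big\}-\|x\|^2.$$

Moreau's theorem states that $\min_u\{Q(u)+\frac12\|u-b\|^2\}$ has a unique minimizer $u$ and has gradient $b-u$ in $b$. It also states that the minimizers for $b,b'$ satisfy $\|u-u'\|^2\le\langle u-u',b-b'\rangle$. With $b=2x$, this gives $\nabla\Psi_\theta(x)=2(x-u)$ and $\|(x-u)-(x'-u')\|\le\|x-x'\|$. Invariance is immediate.

(b) The $f_j$ are locally Lipschitz, so

$$S_\theta(u+b)-S_\theta(u)=\sum_jp_j\big(f_j(u)-f_j(u+b)\big)+O(\|b\|^2).$$

Minimality of $u$ in (2) gives $W(u+b)-W(u)\ge-O(\|b\|^2)$. Since $W$ is 1-strongly convex, $u$ minimizes $W$, and the claim follows.

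(c) We have

$$\Psi_\theta(x)=W(u)+\langle p,\theta\rangle+\operatorname{Ent}(p). \tag{6}$$

The Gibbs inequality and (b) give $\Psi_{\theta'}(x)\ge\Psi_\theta(x)+\langle p,\theta'-\theta\rangle$. Substituting the same $u$ in (2) gives the reverse inequality up to $O(\|\theta'-\theta\|^2)$. So the function is convex and differentiable, and hence $C^1$.

(d) Apply (b) for $x$ at $w=u'$, and for $x'$ at $w=u$. Adding the two inequalities gives

$$\begin{aligned}
\sum_j(p_j-p'_j)\ln\frac{p_j}{p'_j}
&=\sum_j(p_j-p'_j)\big(f_j(u')-f_j(u)\big)\\
&\le2\langle u'-u,x'-x\rangle-\|u'-u\|^2\le\|x-x'\|^2.
\end{aligned}$$

Now use $(b-c)\ln(b/c)\ge2(b-c)^2/(b+c)$. Cauchy–Schwarz gives (5), using $p_j+p'_j\le2p_j$ where $p_j>p_j'$. Jensen's inequality transfers (5) to $\bar p$. ∎

**Lemma A.3 (Localization).**

*(a) If $\theta\in\Omega$ and $\|x-x_i\|\le s$ for some $i$, then*

$$\|a^s_\theta(x)\|\le2L,\qquad p^s_{\theta,j}(x)\le\exp\big(6L^2-f^s_j(u)\big).$$

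*(b) For every $i$ and every finite $J\subset\mathbb Z$, we have $\sum_{k\in J}h_k(i)\lesssim|J|+L$.*

*Proof.* Combine (6), Lemma A.2(b) at $w=x$, and the Gibbs inequality. For any real numbers $\varphi_j$,

$$\sum_jp_j\big(f_j^s(x)-\varphi_j\big)+\tfrac12\|a^s_\theta(x)\|^2
\le\ln\sum_je^{\theta_j-\varphi_j}-\Psi^s_\theta(x). \tag{7}$$

(a) Take $s=1$. For all $w$ we have $S_\theta(w)\ge-\frac12\|w-x_i\|^2\ge-\|w-x\|^2-1$, so $\Psi_\theta(x)\ge-1$. With $\varphi=0$, inequality (7) gives $\frac12\|a\|^2\le L^2+\ln M+1\le2L^2$. Then $S_\theta(u)=\Psi_\theta(x)-\|a\|^2\ge-5L^2$, which gives the bound on $p_j$.

(b) A decomposition of $x$ at scale $s/2$ becomes a decomposition of $w$ at scale $s$ when $w-x$ is added to its residual. Therefore

$$f_j^s(w)\le f_j^{s/2}(x)+\|w-x\|^2/s^2,\qquad\text{so}\qquad\Psi^s_\theta(x)\ge S_\theta^{s/2}(x).$$

The fixed decomposition of $x_i$ at scale $s=s_k$ is also admissible at scale $2s$, where its cost is smaller by $3\|y\|^2/(8s^2)$. Hence

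$$r_{ijk}^2\lesssim1+f_j^s(x_i)-f_j^{2s}(x_i).$$

Use (7) with $x=x_i$ and $\varphi_j=f_j^{2s}(x_i)$, and average over $\theta$:

$$h_k(i)\lesssim1+\mathbb E\big[S_\theta^{s_{k+1}}(x_i)-S_\theta^{s_{k-1}}(x_i)\big].$$

The quantity $S_\theta^s(x_i)$ is nondecreasing in $s$ and lies between $0$ and $\ln M+\max_j\theta_j$. The increments telescope, and $\mathbb E\max_j\theta_j\le2(1+\ln M)$. ∎

**Lemma A.4 (Sampling).** *Fix a level $k$. Let $p=\bar p^{s_k}(x_i)$, $p'=\bar p^{s_k}(x_{i'})$ and $\eta=\frac12\|p-p'\|_1$. Each draw in Algorithm 1 is accepted with probability at least $1/2$, and the accepted draw satisfies*

$$\Pr(c_k(i)=j)\le2p_j,\qquad
\Pr\big(c_k(i)=j\ne c_k(i')\big)\le2\big[(p_j-p'_j)_++\eta p_j\big]. \tag{8}$$

*Proof.* In one unconditioned draw, $c_k(i)$ has law $p$. Considering the first $n$ with $U_n\le\max(p_{j_n},p'_{j_n})$ gives

$$\Pr\big(c_k(i)=c_k(i')=j\big)\ge\min(p_j,p'_j)/(1+\eta).$$

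This proves (8) for that draw without the factors 2.

By (5) and invariance, the pair is separated with probability at most $2\eta\le\rho_{ii'}/s_k$. A union bound shows that (E2) fails with probability at most $1/4$.

If $f_j(x_i)>17L^2$ and $\theta\in\Omega$, then $\sqrt{2f_j(u)}>(\sqrt{34}-2)L$, so $f_j(u)>7L^2$. Lemma A.3(a) gives $p_{\theta,j}(x_i)\le e^{-L^2}$. Thus (E1) fails with probability at most $M^2(e^{-L^2}+e^{-L^2/2})\le1/4$. Conditioning on acceptance at most doubles probabilities. ∎

**Lemma A.5 (Distant scales are almost orthogonal).** *If $s'\ge Ks$ and $\theta,\theta'\in\Omega$, then for every $i$,*

$$\big|\langle a_\theta^s(x_i),a_{\theta'}^{s'}(x_i)\rangle\big|\le8L^{-29}.$$

*Proof.* Take $s=1$ and $x=x_i$, and call the two vectors $a,a'$. By Lemma A.2(a), the function $s'^2\Psi^{s'}_{\theta'}/2$ lies in $\mathcal F$ and has gradient $s'a'$ at $x$. Multiply it by $K/(4Ls')\le1$. This gives $\Phi\in\mathcal F$ with

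$$v:=\nabla\Phi(x)=\frac{K}{4L}a',\qquad\|v\|\le K/2.$$

We claim that if $\|w-x\|\le3L$ and $f_j(w)<8L^2$, then for $\tau>0$,

$$f_j(w\pm\tau v)\le f_j(w)+2B\tau+K^2\tau^2. \tag{9}$$

Take any decomposition $w=z+tv_0+y$ of cost below $8L^2$. Then $\|y\|\le4L$ and $\|z-x\|\le9L^{32}$. So $v_1=\nabla\Phi(z)$ satisfies $\|v_1-v\|\le9L^{32}$, and $v_1\in T_K(z)$. Write

$$w\pm\tau v=z+(tv_0\pm\tau v_1)+\big(y\pm\tau(v-v_1)\big).$$

By convexity and symmetry, $tv_0\pm\tau v_1\in(t+\tau)T_K(z)$. The cost increases by at most $(B+36L^{33})\tau+K^2\tau^2$. Taking the infimum proves (9).

Let $u$ and $p$ be the minimizer and weights for $(\theta,x)$. If $f_j(u)\le7L^2$, then (9) applies at $w=u\pm\tau v$ for small $\tau$. Moving back to $u$ gives

$$f_j(u)-f_j(u\pm\tau v)\le2B\tau+K^2\tau^2.$$

For every other $j$, this difference is at most $\tau K\sqrt{2f_j(u)}$, and Lemma A.3(a) gives $p_j\sqrt{2f_j(u)}\le4Le^{-L^2}$. The $p$-weighted contribution of these indices is therefore at most $\tau$. By Lemma A.2(b),

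$$0\le W(u\pm\tau v)-W(u)\le\mp2\tau\langle a,v\rangle+(2B+1)\tau+2K^2\tau^2.$$

Dividing by $\tau$ and letting $\tau\downarrow0$ gives $|\langle a,v\rangle|\le2B$. Hence $|\langle a,a'\rangle|\le8LB/K=8L^{-29}$. ∎

**Lemma A.6 (Values control averaged weights).** *Let $s=1$ and $\|x-x_i\|\le1$ for some $i$. For any $x'$, put $\Delta=\|x-x'\|$ and $\varepsilon=\sup_{\theta\in\Omega}|\Psi_\theta(x)-\Psi_\theta(x')|$. Then*

$$\|\bar p(x)-\bar p(x')\|_1\lesssim L^{-2}\Delta+\Delta^2+L^{10}\varepsilon.$$

*Proof.* Write $p=p_\theta(x)$ and $p'=p_\theta(x')$. For $\theta\in\Omega$, call $j$ *light* if $p_j\le L^{-10}$ and *heavy* otherwise. By (5), the event $\theta\notin\Omega$ contributes at most $Me^{-L^2/2}\Delta$.

*Light indices.* We first show that

$$m:=\sum_j\mathbb E\big[p_j\mathbf 1_{j\text{ light}}\big]\lesssim L^{-4}. \tag{10}$$

Suppose $\theta\in\Omega$ and $e^{-L^2}\le p_j\le L^{-10}$. Increase $\theta_j$ by $8\ln L$, and mark the resulting quantities with $+$. Then $S^+\ge S$ everywhere and $S^+(u)\le S(u)+L^{-2}$. Strong convexity gives

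$$\Psi+\tfrac12\|u^+-u\|^2\le S(u^+)+\|u^+-x\|^2\le\Psi^+\le\Psi+L^{-2}.$$

Thus $\|u^+-u\|\le\sqrt2/L$. Lemma A.3(a) gives $\|u-x\|\le2L$ and $f_j(u)\le7L^2$. Each of the last three terms in

$$\ln p_j=\theta_j-f_j(u)+\|u-x\|^2-\Psi$$

therefore changes by $O(1)$, so $p_j^+\gtrsim L^8p_j$.

On the other hand, $\theta_j$ has density $\frac12e^{-t/2}$, so a change of variables gives $\mathbb Ep_j^+\le L^4\,\mathbb Ep_j$. The range $e^{-L^2}\le p_j\le L^{-10}$ thus contributes $O(L^{-4})\,\mathbb Ep_j$ to $m$. Smaller weights contribute at most $Me^{-L^2}$ in total. This proves (10).

Let $X=\sum_j\mathbb E[|p_j-p_j'|\mathbf 1_{j\text{ light}}]$. Cauchy–Schwarz and Lemma A.2(d) give $X^2\le\frac12\Delta^2(2m+X)$. Hence $X\lesssim L^{-2}\Delta+\Delta^2$.

*Heavy indices.* Fix all coordinates of $\theta$ except $\theta_j$, with values in $[0,L^2]$. By Lemma A.2(c), $p_j$ is nondecreasing in $\theta_j$. So the heavy values of $\theta_j$, if any, form an interval with endpoints $t_0$ and $L^2$.

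Also $p_j-p'_j=\partial_{\theta_j}F$, where $F=\Psi_\theta(x)-\Psi_\theta(x')$ satisfies $|F|\le\varepsilon$ on $\Omega$. Integration by parts gives

$$\Big|\int_{t_0}^{L^2}(\partial_{\theta_j}F)\,\tfrac12e^{-\theta_j/2}\,d\theta_j\Big|
\le\varepsilon e^{-t_0/2}\le\varepsilon L^{10}\,\mathbb E_{\theta_j}p_j.$$

The last step uses $p_j>L^{-10}$ for every $\theta_j>t_0$. Integrating over the other coordinates and summing over $j$ yields

$$\sum_j\big|\mathbb E[(p_j-p_j')\mathbf 1_{j\text{ heavy}}]\big|\le L^{10}\varepsilon.\qquad∎$$

**Lemma A.7 (Separation costs).** *Fix $i\ne i'$, with $\rho$, $I$ and $\mathcal E_k$ as in Step 2. There are numbers $0\le\alpha_k\lesssim\rho$, for $k\in I$, such that $\sum_{k\in I}\alpha_k^2\lesssim\rho^2\ln L$ and*

$$\Pr(\mathcal E_k)\lesssim\frac{\alpha_k}{s_k},\qquad
\mathbb E\big[r_k(i)\mathbf 1_{\mathcal E_k}\big]\lesssim\frac{\alpha_k\sqrt{h_k(i)}}{s_k}. \tag{11}$$

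*Proof.* Put $x=x_i$. Choose $\xi$ with $x+\xi\in\Gamma x_{i'}$ and $\|\xi\|\le2\rho$.

There are $O(\ln L)$ levels $k\in I$ with $s_k<L^{12}\|\xi\|$. For these, set $\alpha_k=\|\xi\|$. Then (11) follows from (5) and (8).

For each remaining level, let $\xi_k$ be the nearest point to $\xi$ in

$$A_k=\overline{\operatorname{conv}}\big\{\pm L^{12}\|\xi\|\,a^{s_k}_\theta(x):\theta\in\Omega\big\},$$

and set $\alpha_k=\|\xi_k\|+\|\xi\|/L$. The projection inequality $\langle\xi-\xi_k,w-\xi_k\rangle\le0$ holds for all $w\in A_k$. Taking $w=0$ gives

$$\|\xi_k\|^2\le\langle\xi,\xi_k\rangle,\qquad\|\xi_k\|\le\|\xi\|,\qquad\|\xi-\xi_k\|\le\|\xi\|.$$

Taking $w$ to be a generator of $A_k$ then gives

$$|\langle\xi-\xi_k,a_\theta^{s_k}(x)\rangle|\le L^{-12}\|\xi\|\qquad(\theta\in\Omega). \tag{12}$$

*Square summability.* Split the remaining levels into residue classes modulo $\lceil\log_2K\rceil=O(\ln L)$. For distinct $k,l$ in one class, Lemma A.5 gives $|\langle\xi_k,\xi_l\rangle|\le8L^{-5}\|\xi\|^2$. There are $O(L^2)$ such pairs. So $\Sigma=\sum_k\|\xi_k\|^2$, summed over the class, satisfies

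$$\Sigma\le\Big\langle\xi,\sum_k\xi_k\Big\rangle\le\|\xi\|\sqrt{\Sigma+\|\xi\|^2}.$$

Hence $\Sigma\le2\|\xi\|^2$. Summing over the classes gives $\sum_{k\in I}\alpha_k^2\lesssim\rho^2\ln L$.

*Separation.* Let $p^0,p^1,p^2$ be the values of $\bar p^{s_k}$ at $x$, $x+\xi_k$ and $x+\xi$. The segment between the last two points stays within $\|\xi\|\le L^{-12}s_k$ of $x$. By Lemma A.2(a) and (12), for $\theta\in\Omega$,

$$\big|\Psi^{s_k}_\theta(x+\xi)-\Psi_\theta^{s_k}(x+\xi_k)\big|
\le\frac{2L^{-12}\|\xi\|}{s_k}+\frac{2\|\xi\|^2}{s_k^2}
\le\frac{4L^{-12}\|\xi\|}{s_k}.$$

Lemma A.6 now gives $\|p^1-p^2\|_1\lesssim L^{-2}\|\xi\|/s_k$. Apply (5) to $p^0$ and $p^1$, with $\tilde r_j=\min(r_{ijk},7L)$. Adding the two estimates yields

$$\|p^0-p^2\|_1\lesssim\frac{\alpha_k}{s_k},\qquad
\sum_j(p_j^0-p_j^2)_+\tilde r_j\lesssim\frac{\|\xi_k\|\sqrt{h_k(i)}+\|\xi\|/L}{s_k}.$$

By invariance $p^2=\bar p^{s_k}(x_{i'})$, and accepted draws have $r_k(i)\le7L$. Therefore (8) gives (11). ∎

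## B Proof for Corollary 3.2

For MMD, take $\mathcal H$ to be the Gaussian reproducing kernel Hilbert space and $x_i$ the mean embedding of $\mu_i$. The action $\phi\mapsto\phi\circ R^{-1}$ is linear and isometric, has compact orbits, and sends the embedding of $\mu_i$ to that of $R\mu_i$. Theorem 3.1 applies directly.

For $W_2$, repeat all points of each dataset equally often so that every dataset has $N$ points. This does not change the measures. Take $\mathcal H=\mathbb R^{N\times d}$ with norm $\|\cdot\|_F/\sqrt N$, and let $\Gamma=S_N\times\Gamma_0$ permute the rows and transform the features.

By Birkhoff's theorem, some optimal coupling of two uniform $N$-point measures is a permutation. Hence $\rho_{ij}=\min_{R\in\Gamma_0}W_2(\mu_i,R\mu_j)$. Apply Theorem 3.1 and let $R_i$ be the orthogonal part of $g_i$. Then $W_2(R_i\mu_i,R_j\mu_j)\le\|g_ix_i-g_jx_j\|$. ∎

## C Proof for Theorem 4.1

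For (a) and (b) we may assume that $M$ is large, since any two inequivalent inputs force distortion at least one. By Erdős and Sachs [1963], there is a connected 4-regular graph with $n\le M$ vertices and girth $\kappa\gtrsim\ln M$. We build one input per vertex and repeat inputs to reach $M$.

**A combinatorial obstruction.** Let $E$ be the edge set, so $|E|=2n$. Let $\mathcal C$ be the family of edge sets in which every vertex has even degree. Fix a root, and for each vertex $v$ a path $P_v$ from the root to $v$. For $F\subseteq E$, let $\chi_F\in\{\pm1\}^E$ equal $-1$ exactly on $F$. The group $\mathcal C$ acts on $\mathbb R^E$ by $\operatorname{diag}(\chi_F)$.

For each edge $uv$ we have $P_u\triangle P_v\triangle\{uv\}\in\mathcal C$. Thus $\chi_{P_u}$ and $\chi_{P_v}$ can be aligned to differ in one coordinate.

Now take any choices $F_v=P_v\triangle C_v$ with $C_v\in\mathcal C$. The set $F_u\triangle F_v\triangle\{uv\}$ lies in $\mathcal C$, so it is empty or has at least $\kappa$ edges. The edges for which it is empty form a forest. Indeed, around a cycle of such edges, the symmetric difference of the sets $F_u\triangle F_v$ would be both empty and equal to the cycle. Therefore

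$$|F_u\triangle F_v|\ge\kappa-1\quad\text{for at least half of the edges }uv. \tag{13}$$

**Part (b).** Use the points $\chi_{P_v}$ in $\ell_1^E$ and the group $\mathcal C$. Averaging (13) over the edges shows that the expected distortion is at least $(\kappa-1)/2$.

**Part (a).** Choose distinct $\lambda_e\in(0,1)$, write $\mathbf 1_e$ for the coordinate vectors, and set

$$\mathcal B=\{\pm\lambda_e\mathbf 1_e:e\in E\}\cup\{\chi_F:F\in\mathcal C\},\qquad N=|\mathcal B|+1.$$

An orthogonal map preserving $\mathcal B$ preserves each pair $\pm\lambda_e\mathbf 1_e$, so it is a diagonal sign matrix. Its action on $\chi_\emptyset$ shows that it belongs to $\mathcal C$. Conversely, $\mathcal C$ preserves $\mathcal B$.

Every edge of a 4-regular graph lies on a cycle, so $\sum_{F\in\mathcal C}\chi_F=0$. Thus the points of $\mathcal B$ of any given norm sum to zero.

For small $\epsilon>0$, let $\mu_v^\epsilon$ be uniform on $\mathcal B\cup\{\epsilon\chi_{P_v}\}$. Along each edge, the optimal pairwise discrepancy is at most

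$$\beta_\epsilon=\frac{2\epsilon}{\sqrt N}\ \text{ for }W_2,\qquad
\beta_\epsilon=\frac{2\epsilon\sqrt{2\gamma}}{N}\ \text{ for MMD}.$$

Suppose $q$-distortion $D$ is achievable along a sequence $\epsilon\to0$. For each such $\epsilon$, some realization $(R_v^\epsilon)$ satisfies

$$\frac1{|E|}\sum_{uv\in E}\Big(\frac{\operatorname{dist}(R_u^\epsilon\mu_u^\epsilon,R_v^\epsilon\mu_v^\epsilon)}{\beta_\epsilon}\Big)^q\le D^q. \tag{14}$$

Normalize the matrix at the root to be the identity, and pass to a subsequence on which $R_v^\epsilon\to R_v$ for all $v$. Every discrepancy in (14) tends to zero. Both discrepancies are metrics and the graph is connected, so each $R_v$ preserves $\mathcal B$. Hence $R_v\chi_{P_v}=\chi_{F_v}$, with $F_v$ as in (13).

We claim that for each edge $uv$,

$$\liminf_{\epsilon\to0}\frac{\operatorname{dist}(R_u^\epsilon\mu_u^\epsilon,R_v^\epsilon\mu_v^\epsilon)}{\beta_\epsilon}
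\ge\tfrac12\|\chi_{F_u}-\chi_{F_v}\|=\sqrt{|F_u\triangle F_v|}.$$

For $W_2$, an optimal permutation of vanishing cost must eventually match the two points near the origin. That single pair gives the bound.

For MMD, test against $\phi(z)=\sqrt{2\gamma}\,\langle w,z\rangle\exp(-\gamma\|z\|^2)$ with $\|w\|=1$. This is a normalized directional derivative of the kernel at the origin, so it has norm one in the kernel space. Its sum over any orthogonal image of $\mathcal B$ is zero. Optimizing over $w$ gives the bound.

Combining the claim with (13) and (14) yields $D\ge2^{-1/q}\sqrt{\kappa-1}$. So for sufficiently small $\epsilon$, every alignment has $q$-distortion at least half this value.

**Part (c).** Take $x_j=(\cos(\pi j/M),\sin(\pi j/M))$ for $j\in[M]$. The $M$ cyclically consecutive pairs have $\rho\le\pi/M$. Every choice of signs leaves at least one of these pairs at distance $2\cos(\pi/(2M))\ge1$, which gives the deterministic bound. Under a random choice, this happens to some fixed pair with probability at least $1/M$. The $q$-distortion is therefore at least $M^{1-1/q}/\pi$. ∎
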